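# Global jump filters and minimax estimation of volatility for general semimartingales

Claude

*Autonomous unpublished manuscript*

*Summary.* The theory of jump filtering assumes that the quadratic variation of the continuous part is absolutely continuous in time. We drop this assumption. For every clock dominating that quadratic variation, every bound on the activity of the jumps and every finite set of observation times, we determine the minimax risk up to constants that depend only on the confidence level. One filter built from the order statistics of the increments attains this risk for all clocks at once, whereas every local filter loses a power of the sample size. A second filter attains it for all activity bounds at once. Some prior bound is indispensable: no estimator is consistent for all semimartingales. For classes defined by moduli of continuity we give a necessary and sufficient condition for consistent estimation, and show that a global filter succeeds whenever any estimator does. Finally, if the high and the low of each sampling interval are recorded, an explicit estimator without tuning parameters is consistent for every semimartingale.

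## 1 Introduction

Let $X=(X_t)_{t\in[0,1]}$ be a real semimartingale on a stochastic basis $(\Omega,\mathcal F,\mathbf F,P)$, written as

$$X_t=X_0+M_t+J_t,\qquad t\in[0,1].\tag{1.1}$$

Here $M$ is the continuous local martingale part of $X$, and $J$ collects the drift and the jumps. The quantity to be estimated is

$$\Theta=\langle M\rangle_1 ,$$

and the data are the values of $X$ at deterministic times $0=t_0<t_1<\dots<t_n=1$. If $M=\int\sigma_t\,dw_t$ for a Wiener process $w$, then $\Theta$ is the integrated volatility. No such representation is assumed here.

Much is known when $X$ is an Itô semimartingale. Mancini [24] and Shimizu and Yoshida [28] discard the increments that exceed a deterministic threshold. Barndorff-Nielsen and Shephard [4] and Andersen, Dobrev and Schaumburg [1] combine adjacent increments. Inatsugu and Yoshida [13, 14] introduced the *global* filter, which discards increments according to their ranks in the whole sample. They proved its efficiency under finitely many jumps and observed in simulations that it outperforms local filters. Other data-driven or robust procedures are studied in [7, 10, 11].

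For jumps of activity $r>1$, Jacod and Reiss [16] proved the minimax lower bound $(n\log n)^{-(1-r/2)}$ and attained it for Lévy processes. Liu [22] showed that this rate cannot be attained over their general class. Jacod and Todorov [18] recovered the rate $n^{-1/2}$ for stable-like jumps.

In these semimartingale results the continuous increments have the order $n^{-1/2}$. This excludes the multifractal models of Mandelbrot, Fisher and Calvet [23] and the limits of random walks with long waiting times [25], where $d\langle M\rangle$ is singular. The restriction matters. Let $X$ be a Wiener process time-changed by the Cantor function, observed on the uniform grid with $n=3^l$, and put $D=\log2/\log3$. Then $\Theta=1$ and there are no jumps. Yet the bipower variation equals $0$, and the realized variance truncated at $n^{-\rho}$ tends to $0$ if $\rho>D/2$. Removing a fixed fraction of the largest increments eventually leaves $0$ as well.

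For a general semimartingale, $\Theta$ is the iterated limit of truncated realized variances, first in $n$ and then in the threshold; see Jacod [15]. An iterated limit is not an estimator. We ask how accurately $\Theta$ can be estimated, which filter does it, and what the filter has to know.

1. **The minimax risk** (Theorem 3.1). Suppose that $d\langle M\rangle\le dC$ for a continuous clock $C$ with increments $c_1,\dots,c_n$, and that the activity of $J$ at scale $v$ is at most $\varphi(v)$. The minimax risk has the order
$$\Big(\sum_jc_j^2\Big)^{1/2}+\inf_{v>0}\Big\{\varphi(v)+\sum_jc_j\,e^{-v^2/(2c_j)}\Big\}.$$
This holds for every $n$, and the constants do not depend on the grid, on $C$ or on $\varphi$.

2. **Either bound is enough** (Theorem 3.1 and Proposition 4.1). A global filter that knows only $\varphi$ attains this risk, and so does one that knows only $C$. Every local filter loses a factor of order $n^{1/6}$ for some clock.

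3. **Some bound is needed** (Theorems 6.1 and 6.2). Any estimator that is consistent in Merton's model is inconsistent for some continuous Gaussian martingale. On classes defined by moduli of continuity, a consistent estimator exists if and only if a trimmed realized variance is consistent.

4. **Highs and lows remove the obstruction** (Theorem 6.3). An explicit quadratic form in the open, high, low and close is consistent for every semimartingale.

To our knowledge, these are the first minimax and impossibility results for this problem outside the Itô class.

Several tools are borrowed. Trimmed and Winsorized realized variances appear in [14]. Our measure of activity is modelled on the $K$-functional of interpolation theory [6]. Optimizing over one-sided bounds is in the spirit of Donoho [9] and Lepski [20]. The lower bound uses the embedding of Bass [5], whose boundedness for Lipschitz images of a Gaussian law is discussed in [2], and it is related to the martingales with Gaussian marginals of [12]. Topological obstructions to consistency go back to Le Cam and Schwartz [19]; see also Dembo and Peres [8]. Earlier work on highs and lows is credited in Section 6.3.

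Section 2 defines the filters and proves an oracle inequality that requires nothing of $M$. Section 3 determines the minimax risk, and Section 4 treats local filters. Section 5 shows that the activity condition covers every semimartingale after localization. Section 6 concerns estimation without a prior bound, and Section 7 computes the risk for fractal and multifractal clocks.

The letter $K$ denotes an absolute constant that may change from line to line.

## 2 Global filter: penalized threshold method

### 2.1 Model structure

Let $\nu$ be the compensator of the jump measure of $X$. For $v>0$, the canonical representation with truncation at $v$ ([17, Theorem II.2.34]) reads

$$J_t=B^v_t+L^v_t+\sum_{s\le t}\Delta X_s1_{\{|\Delta X_s|>v\}}.$$

The process $B^v$ is predictable, and its total variation $\operatorname{Var}(B^v)$ on $[0,1]$ is finite. The process $L^v$ is the compensated sum of the jumps not larger than $v$ in absolute value. It is a purely discontinuous local martingale with $|\Delta L^v|\le2v$.

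We define the *activity at scale $v$* by

$$A(v)=\int_{[0,1]\times\mathbb R}(x^2\wedge v^2)\,\nu(dt,dx)+v\operatorname{Var}(B^v).$$

Let $N^v$ count the jumps larger than $v$ in absolute value, and let $\widetilde N^v$ be its compensator. Then

$$v^2\widetilde N^v_1+\langle L^v\rangle_1+v\operatorname{Var}(B^v)\le A(v).\tag{2.1}$$

A *gauge* is a nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=\varphi(0+)=0$, such that $\varphi(v)/v^2$ is nonincreasing and at least $1$. A gauge is continuous, and $\varphi(4v)\le16\varphi(v)$.

A *clock* is a deterministic continuous nondecreasing function $C$ on $[0,1]$ with $C_0=0$. Writing $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$, we put

$$c_j=\Delta_jC,\qquad\|c\|=\Big(\sum_{j=1}^nc_j^2\Big)^{1/2},\qquad\psi(v)=\sum_{j:\,c_j>0}c_j\,e^{-v^2/(2c_j)}.$$

### 2.2 Filters by order statistics

Let $x_j=\Delta_jX$, and let $x_{(1)}^2\ge\dots\ge x_{(n)}^2$ be the ordered squared increments. The trimmed and the Winsorized realized variances are

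$$\mathbb T_n(k)=\sum_{j>k}x_{(j)}^2,\qquad\mathbb W_n(v)=\sum_{j=1}^nx_j^2\wedge v^2.$$

For an integer $k\ge0$ we have $\mathbb W_n(v)\le kv^2+\mathbb T_n(k)$, with equality when $v^2$ lies between $x^2_{(k+1)}$ and $x^2_{(k)}$. Hence

$$\mathbb T_n(k)=\sup_{v\ge0}\{\mathbb W_n(v)-kv^2\}.\tag{2.2}$$

Given a gauge $\varphi$ and $\lambda\ge1$, we define

$$\widehat\Theta_n=\sup_{v\ge0}\{\mathbb W_n(v)-\lambda\varphi(v)\}.\tag{2.3}$$

This is a function of the order statistics, and it involves neither the clock nor the observation times. If $\lambda\varphi(v)=kv^2$, it removes the $k$ largest increments by (2.2), as the filter of [13, 14] does. For other gauges the cut-off rank is determined by the data.

Given a clock instead of a gauge, we define

$$\check\Theta_n=\inf_{v\ge0}\{\mathbb W_n(v)+32\,\psi(v/2)\}.\tag{2.4}$$

### 2.3 Assumptions

**[S1]$_\varphi$** For every $v>0$, $A(v)\le\varphi(v)$ a.s.

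**[S2]$_C$** $d\langle M\rangle_t\le dC_t$ a.s.

The class $\mathcal S(C,\varphi)$ consists of the semimartingales, on arbitrary stochastic bases, that satisfy both conditions. The volatility relative to $C$ need not have any regularity. The jumps may depend on the past of $M$ and may occur at fixed times.

**Example 2.1.** Suppose that $\int(|x|^r\wedge1)\,d\nu\le b$ a.s. for constants $b\ge1$ and $r\in(0,2)$. Then [S1]$_\varphi$ holds with $\varphi(v)=3b(v^{2-r}+v^2)$ in each of the following cases:

- $r\ge1$ and $\operatorname{Var}(B^1)\le b$;
- $r\le1$ and $J$ is the sum of its jumps.

If $J$ is the sum of its jumps and $\nu$ has total mass at most $k$, where $k\ge1$, one can take $\varphi(v)=2kv^2$.

**Remark 2.2.** A drift $\int\vartheta\,d\langle M\rangle$ with $\int_0^1\vartheta^2d\langle M\rangle\le b$ need not be counted in $A(v)$. Girsanov's theorem removes it under an equivalent measure $P'$ without changing $\Theta$ or $\nu$, and $P[E]\le e^{b/2}P'[E]^{1/2}$ for every event $E$.

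### 2.4 Global filtering lemmas

Put $m_j=\Delta_jM$, $y_j=\Delta_jJ$ and $m_j^*=\sup_{t\in[t_{j-1},t_j]}|M_t-M_{t_{j-1}}|$. We use the unobservable quantities

$$\mathbb M_n=\sum_jm_j^2,\qquad\Phi_n(v)=\sum_jy_j^2\wedge v^2,\qquad\Psi_n(v)=\sum_j\big((m_j^*)^2-v^2\big)_+.$$

**Lemma 2.3.** *For $0\le v\le v'$,*

$$0\le\mathbb W_n(v')-\mathbb W_n(v)\le2\Psi_n(v/2)+2\Phi_n(v').$$

*Proof.* The $j$-th term of the difference is $(x_j^2\wedge v'^2-v^2)_+$. Since $x_j^2\wedge v'^2\le2m_j^2+2(y_j^2\wedge v'^2)$, it is at most $2(m_j^2-v^2/4)_++2(y_j^2\wedge v'^2)$. ∎

**Lemma 2.4.** *Suppose [S1]$_\varphi$. For every $u>0$ there is a random variable $Z_u\ge0$ with $E[Z_u]\le20\varphi(u)$ such that*

$$|\mathbb W_n(4u)-\mathbb M_n|\le7\Psi_n(u)+Z_u .$$

*Proof.* Let $f(x)=x^2\wedge16u^2$, which is $8u$-Lipschitz, and let $l_j=\Delta_jL^u$. Let $\tilde m_j$ be the value at $t_j$ of $M-M_{t_{j-1}}$, stopped when its absolute value first reaches $2u$.

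Let $I=\{j:m_j^*\ge2u\}$. For $j\in I$ we have $(m_j^*)^2-u^2\ge\frac34(m_j^*)^2\ge3u^2$, and for $j\notin I$ we have $\tilde m_j=m_j$. Therefore

$$16u^2\,\#I\le\tfrac{16}3\Psi_n(u),\qquad\sum_j|m_j^2-\tilde m_j^2|\le\tfrac43\Psi_n(u).$$

If $j\notin I$ and $\Delta_jN^u=0$, then $x_j=\tilde m_j+l_j+\Delta_jB^u$. Hence

$$\sum_j|f(x_j)-f(\tilde m_j+l_j)|\le8u\operatorname{Var}(B^u)+16u^2N_1^u+16u^2\,\#I.$$

For $|m|\le2u$ and any $l$, we have $|f(m+l)-m^2-2ml|\le6l^2$. Indeed, the left side equals $l^2$ if $|l|\le2u$, and otherwise it is at most $16u^2+4u|l|$. The asserted inequality now holds with

$$Z_u=8u\operatorname{Var}(B^u)+16u^2N^u_1+6\sum_jl_j^2+2\Big|\sum_j\tilde m_jl_j\Big|.$$

By (2.1), the first three terms have total expectation at most $16\varphi(u)$. A bounded continuous martingale is orthogonal to the square-integrable purely discontinuous martingale $L^u$, so the $\tilde m_jl_j$ are martingale differences. Thus

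$$E\Big[\Big(\sum_j\tilde m_jl_j\Big)^2\Big]\le4u^2\varphi(u)\le4\varphi(u)^2,$$

and the last term has expectation at most $4\varphi(u)$. ∎

The thresholds selected in (2.3) and (2.4) depend on the whole sample. The next two lemmas control all thresholds at once, with no logarithmic loss.

**Lemma 2.5.** *Suppose [S1]$_\varphi$. Then $E[\Phi_n(v)]\le2\varphi(v)$ for every $v>0$, and*

$$P\Big[\sup_{v>0}\frac{\Phi_n(v)}{\varphi(v)}>z\Big]\le\frac K{z^2}\qquad(z>0).$$

*Proof.* Fix $v$ and drop it from the superscripts. We have

$$y_j^2\wedge v^2\le v^2\Delta_jN+2v|\Delta_jB|+2\big((\Delta_jL)^2\wedge v^2\big).$$

Let $\tilde l_j$ be the value at $t_j$ of $L-L_{t_{j-1}}$, stopped when its absolute value first reaches or exceeds $v$. Then $(\Delta_jL)^2\wedge v^2\le\tilde l_j^2$. By Itô's formula,

$$\sum_j\tilde l_j^2\le2\int_0^1G\,dL+[L]_1$$

for a predictable $G$ with $|G|\le v$. By (2.1), it follows that $\Phi_n(v)\le2\varphi(v)+\zeta_v$, where

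$$\zeta_v=v^2(N_1-\widetilde N_1)+4\int_0^1G\,dL+2([L]_1-\langle L\rangle_1).$$

The three terms are centered. Moreover $E[(N_1-\widetilde N_1)^2]\le\varphi(v)/v^2$ and

$$E[([L]_1-\langle L\rangle_1)^2]\le E\sum_t(\Delta L_t)^4\le4v^2\varphi(v).$$

This proves the first assertion and gives $\|\zeta_v\|_2\le9v\varphi(v)^{1/2}$.

Put $k(v)=\varphi(v)/v^2\ge1$. For $z\ge8$, Chebyshev's inequality yields

$$P[\Phi_n(v)>z\varphi(v)/2]\le\frac K{z^2k(v)}.\tag{2.5}$$

For $i\ge0$ let $S_i=\{v>0:2^i\le k(v)<2^{i+1}\}$. The function $\Phi_n(v)/v^2$ is nonincreasing, so the events $\{\Phi_n(v)/v^2>z2^i\}$ are nested. Consequently

$$P\big[\Phi_n(v)>z\varphi(v)\text{ for some }v\in S_i\big]\le\sup_{v\in S_i}P\big[\Phi_n(v)/v^2>z2^i\big]\le\frac{K}{z^22^i}$$

by (2.5). Summing over $i$ completes the proof, the case $z<8$ being trivial. ∎

**Lemma 2.6.** *Suppose [S2]$_C$. Then $E[(\mathbb M_n-\Theta)^2]\le17\|c\|^2$ and $E[\Psi_n(v)]\le4\psi(v)$. Moreover, for every $s>0$,*

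$$P\big[\Psi_n(v)\le16\psi(v)+8s\text{ for all }v\ge0\big]\ge1-\frac{4\|c\|^2}{3s^2}.$$

*Proof.* The exponential inequality for continuous martingales ([26, Chapter IV]) gives

$$P[m_j^*\ge x\mid\mathcal F_{t_{j-1}}]\le2e^{-x^2/(2c_j)}.$$

Integrating, we find that $E[(m_j^*)^4]\le16c_j^2$ and that the $j$-th term of $\Psi_n(v)$ has conditional mean at most $4c_je^{-v^2/(2c_j)}$. The first two assertions follow, since the $m_j^2-\Delta_j\langle M\rangle$ are martingale differences.

It also follows that $\Psi_n(v)$ is at most $4\psi(v)$ plus a centered variable of variance at most $16\|c\|^2$. So if $\psi(v)\le2^is$, then

$$P[\Psi_n(v)>8\cdot2^is]\le4^{-i}\|c\|^2/s^2.$$

Since $\Psi_n$ is monotone, the same bound holds for the union of these events over all $v$ with $\psi(v)\le2^is$. Sum over $i\ge0$, and for each $v$ use the least $i\ge0$ with $\psi(v)\le2^is$. ∎

### 2.5 Oracle inequality

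The following theorem compares the filter with the realized variance of the unobserved continuous part. It makes no assumption on $M$, and the level $u$ is not used by the estimator.

**Theorem 2.7.** *Suppose [S1]$_\varphi$. Then for every $\lambda\ge1$ and every $u>0$,*

$$P\Big[\,|\widehat\Theta_n-\mathbb M_n|>17\lambda\varphi(u)+9\Psi_n(u)\Big]\le\frac K\lambda .$$

*Proof.* By Lemmas 2.4 and 2.5, outside an event of probability $K/\lambda$ we have $Z_u\le\lambda\varphi(u)$ and $2\Phi_n(v)\le\lambda\varphi(v)$ for all $v$. There, Lemma 2.3 gives

$$\mathbb W_n(v)-\lambda\varphi(v)\le\mathbb W_n(4u)+2\Psi_n(u)$$

for $v\ge4u$. The same bound is obvious for $v\le4u$. Taking $v=4u$ in (2.3) gives a lower bound, and so

$$\mathbb W_n(4u)-16\lambda\varphi(u)\le\widehat\Theta_n\le\mathbb W_n(4u)+2\Psi_n(u).$$

Lemma 2.4 completes the proof. ∎

## 3 Minimax risk for a given clock

### 3.1 The risk and its attainment

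An estimator is a Borel function $T$ of $(X_{t_0},\dots,X_{t_n})$. Its risk at level $\eta$ is

$$\mathsf r_\eta(T;C,\varphi)=\inf\big\{\rho\ge0:\ P[|T-\Theta|>\rho]\le\eta\text{ for all }X\in\mathcal S(C,\varphi)\big\}.$$

Let $C_1>0$. There is a unique $u_*>0$ with $\varphi(u_*)=\psi(u_*)$. Put

$$Q_n=\varphi(u_*)=\psi(u_*),\qquad R_n(C,\varphi)=\|c\|+Q_n.$$

By monotonicity, $Q_n\le\inf_v\{\varphi(v)+\psi(v)\}\le2Q_n$. Thus $R_n$ is equivalent to the expression in the Introduction.

The next theorem is proved in Sections 3.2 and 3.3.

**Theorem 3.1.** *There are absolute constants $K_0$ and $K$ with the following property. Let $0<\eta\le1/4$ and $\lambda=K_0/\eta$. For every grid, every clock $C$ with $C_1>0$ and every gauge $\varphi$,*

$$\inf_T\mathsf r_\eta(T;C,\varphi)\ge K^{-1}R_n(C,\varphi)\tag{3.1}$$

*and*

$$\max\big\{\mathsf r_\eta(\widehat\Theta_n;C,\varphi),\ \mathsf r_\eta(\check\Theta_n;C,\varphi)\big\}\le K\eta^{-1}R_n(C,\varphi).\tag{3.2}$$

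The estimators in (3.1) may depend on both $C$ and $\varphi$. In contrast, $\widehat\Theta_n$ does not depend on $C$, and $\check\Theta_n$ does not depend on $\varphi$.

The term $\|c\|$ is the sampling error, and $Q_n$ is the cost of the jumps. When this cost is negligible, the filter inherits the limit law of $\mathbb M_n$.

**Corollary 3.2.** *Suppose [S1]$_\varphi$ and $\langle M\rangle=C$. Along a sequence of grids, let $\lambda_n\to\infty$ and $\lambda_nQ_n/\|c\|\to0$. Then*

$$\frac{\widehat\Theta_n-\Theta}{\sqrt2\,\|c\|}\to^dN(0,1).$$

*Proof.* Theorem 2.7 with $u=u_*$ and Lemma 2.6 give $\widehat\Theta_n-\mathbb M_n=o_p(\|c\|)$. The $m_j$ are independent $N(0,c_j)$ variables. If $c_j\le u_*^2$, then $c_j\le\varphi(u_*)$, and otherwise $c_j\le e^{1/2}\psi(u_*)$. Hence $\max_jc_j/\|c\|\to0$, and Lyapunov's theorem applies to $\mathbb M_n$. ∎

### 3.2 Proof of the upper bound

For $\widehat\Theta_n$, apply Theorem 2.7 with $u=u_*$, taking $K_0$ so large that the exceptional probability is at most $\eta/2$. By Lemma 2.6,

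$$E\big[9\Psi_n(u_*)+|\mathbb M_n-\Theta|\big]\le KR_n.$$

Markov's inequality gives the result.

For $\check\Theta_n$, take $s=2\|c\|\eta^{-1/2}$ and work on the event of Lemma 2.6, which has probability at least $1-\eta/3$. For $v\le4u_*$, Lemma 2.3 gives

$$\mathbb W_n(v)+32\psi(v/2)\ge\mathbb W_n(4u_*)-16s-2\Phi_n(4u_*).$$

This is obvious for $v\ge4u_*$. On the other hand, $\check\Theta_n\le\mathbb W_n(4u_*)+32Q_n$. By Lemma 2.4,

$$|\check\Theta_n-\Theta|\le32Q_n+16s+2\Phi_n(4u_*)+7\Psi_n(u_*)+Z_{u_*}+|\mathbb M_n-\Theta|.$$

The last four terms have total expectation at most $KR_n$ by Lemmas 2.4–2.6. Markov's inequality completes the proof of (3.2). ∎

### 3.3 Proof of the lower bound

We construct a martingale with jumps whose observations have exactly the same law as those of a continuous Gaussian martingale. The building block hides a rare jump in the tail of a Gaussian variable.

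**Lemma 3.3.** *Let $s,a>0$ and $0\le p\le\frac14e^{-a^2/s}$. There is a square-integrable martingale $Y$ on $[0,32s]$, with $Y_0=0$ and continuous part $Y^c$, such that*

(i) *$Y_{32s}$ has the law $N(0,s)$;*

(ii) *$d\langle Y^c\rangle_t\le dt$ and $E\langle Y^c\rangle_{32s}=s-pa^2$;*

(iii) *the compensator of the jump measure of $Y$ is symmetric, is carried by the sizes $\pm a$, and has total mass at most $2p$.*

*Proof.* Let $g_s$ be the density of $N(0,s)$, and put

$$h(x)=\tfrac12\{g_{s/2}(x-a)+g_{s/2}(x+a)\}.$$

The ratio $g_{s/2}(x-a)/g_s(x)$ is largest at $x=2a$, where it equals $\sqrt2e^{a^2/s}$. Hence $ph\le g_s/2$. Therefore $f=(g_s-ph)/(1-p)$ is a symmetric probability density with

$$g_s/2\le f\le2g_s.$$

Let $G$ be the increasing odd function that maps $N(0,s)$ to the law with density $f$. We claim that $G'\le4$. Write $\bar\Gamma(z)=\int_z^\infty g_s$. The function $I=g_s\circ\bar\Gamma^{-1}$ is concave and increasing on $[0,1/2]$, with $I(0)=0$. For $z\ge0$ and $x=G(z)$ we have $\bar\Gamma(z)=\int_x^\infty f\le2\bar\Gamma(x)$, so

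$$g_s(z)=I(\bar\Gamma(z))\le2I(\bar\Gamma(z)/2)\le2g_s(x)\le4f(x).$$

Since $G'(z)=g_s(z)/f(x)$, the claim follows.

On $[0,16s]$, let $Y$ stay at $0$ until an exponential time, at which it jumps to $a$ or $-a$ with equal probabilities and stays there. Choose the rate so that the jump occurs in this interval with probability $p$. The compensator has mass at most $-\log(1-p)\le2p$.

On $[16s,32s]$, the process is continuous and is driven by an independent Wiener process $(w_t)_{t\in[0,16s]}$. If the jump has occurred, put $Y_{16s+t}=Y_{16s}+w_t/\sqrt{32}$. Otherwise put

$$Y_{16s+t}=E[G(w_{16s}/4)\mid w_t]=\int_0^t\tfrac14E[G'(w_{16s}/4)\mid w_r]\,dw_r.$$

In both cases the volatility is at most $1$. The terminal value has the density $ph+(1-p)f=g_s$. Finally $s=E[Y_{32s}^2]=E\langle Y^c\rangle_{32s}+pa^2$. ∎

*Proof of (3.1).* Suppose that $P[|T-\Theta|>\rho]\le1/4$ throughout $\mathcal S(C,\varphi)$. All processes below start at $0$, and indices with $c_j=0$ are ignored.

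*Step 1: the sampling error.* Let $\delta_j=c_j/(4\|c\|)$. The class contains continuous Gaussian martingales whose increments have the variances $c_j$ and $c_j(1-\delta_j)$, respectively. The Kullback–Leibler divergence of the second law of the data from the first is

$$\tfrac12\sum_j\{-\delta_j-\log(1-\delta_j)\}\le\tfrac12\sum_j\delta_j^2=\tfrac1{32}.$$

By Pinsker's inequality, the total variation distance is at most $1/8$. The two values of $\Theta$ differ by $\|c\|/4$. Hence $\rho\ge\|c\|/8$.

*Step 2: choice of the jumps.* Put

$$a=\frac{u_*}8,\qquad n_j=\Big\lceil\frac{c_j}{32a^2}\Big\rceil,\qquad s_j=\frac{c_j}{32n_j},\qquad\bar p_j=\frac14e^{-a^2/s_j}.$$

Then $n_ja^2\ge c_j/32$. If $n_j=1$, then $a^2/s_j=u_*^2/(2c_j)$. If $n_j\ge2$, then $a^2/s_j\le2$. Since $128e^2<1000$, in both cases

$$n_j\bar p_ja^2\ge\frac{c_j}{1000}\,e^{-u_*^2/(2c_j)}.$$

We may therefore choose $p_j\in[0,\bar p_j]$ with

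$$\sum_jn_jp_ja^2=\frac{Q_n}{1000}.\tag{3.3}$$

*Step 3: two processes with the same data.* Divide $[C_{t_{j-1}},C_{t_j}]$ into $n_j$ intervals of length $32s_j$. On each of them run an independent copy of the martingale of Lemma 3.3 with parameters $(s_j,a,p_j)$. Concatenating gives a martingale $Y$ on $[0,C_1]$. Put $X_t=Y_{C_t}$.

Condition [S2]$_C$ holds by (ii). The process $X$ is a martingale with symmetric $\nu$, so $B^v=0$ for all $v$. By (iii) and (3.3), the total mass of $\nu$ is at most

$$\frac{2Q_n}{1000a^2}\le\frac{\varphi(u_*)}{u_*^2}.$$

Hence

$$A(v)\le\frac{\varphi(u_*)}{u_*^2}\,(v^2\wedge u_*^2)\le\varphi(v),$$

by the two monotonicity properties of a gauge. Thus $X\in\mathcal S(C,\varphi)$.

By (i), the increments $\Delta_jX$ are independent $N(0,c_j/32)$ variables. This is also the law of the data for the continuous Gaussian martingale with bracket $C/32$, whose estimand is $\Theta_0=C_1/32$.

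For $X$ itself, (ii) and (3.3) give $E[\Theta]=\Theta_0-Q_n/1000$. The variance of $\Theta$ is at most $\|c\|^2/4$, because the $\Delta_j\langle M\rangle$ are independent and lie in $[0,c_j]$.

Suppose that $Q_n\ge4000\|c\|$, and consider the events

$$\{|T-\Theta_0|\le\rho\},\qquad\{|T-\Theta|\le\rho\},\qquad\{\Theta\le\Theta_0-Q_n/2000\}.$$

For the process $X$ they have probabilities at least $3/4$, $3/4$ and $15/16$. They therefore intersect, and $\rho\ge Q_n/4000$. If $Q_n<4000\|c\|$, Step 1 gives $\rho\ge Q_n/32000$. Together with Step 1, this proves (3.1). ∎

## 4 Comparison with local filters

In this section $t_j=j/n$. An estimator is *local with window $\ell$* if

$$T=\sum_{j=1}^{n-\ell+1}f_j(x_j,\dots,x_{j+\ell-1})$$

for deterministic functions $f_j$, which may depend on $n$. This covers deterministic thresholds, multipower variations, nearest-neighbour truncation, and thresholds computed from a local volatility estimate.

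**Proposition 4.1.** *Let $\varphi(v)=2v^2$ and $\eta\le1/4$. If $T$ is local with window $\ell\le n^{2/3}$, there is a clock $C$ with $C_1=1$ such that*

$$\mathsf r_\eta(T;C,\varphi)\ge K^{-1}n^{1/6}R_n(C,\varphi).$$

*Proof.* Let $N=\lfloor n^{1/3}\rfloor$ and $j_i=1+(i-1)\ell$ for $i\le N$. Let the clock $C'$ increase by $1/N$ on each of the sampling intervals with indices $j_i$, and nowhere else. Let $C''_t=t$. Evaluating $\varphi+\psi$ at $v^2=2N^{-1}\log N$ and at $v^2=2n^{-1}\log n$, respectively, gives

$$R_n(C',\varphi)\le KN^{-1/2},\qquad R_n(C'',\varphi)\le Kn^{-1/2}.$$

If $\mathsf r_\eta(T;C',\varphi)\ge1/4$, the clock $C'$ has the required property.

Suppose otherwise, and regard $T$ as a function of $x\in\mathbb R^n$. The process $X=0$ shows that $|T(0)|\le1/4$. The Gaussian martingale with bracket $C'$ shows that $T(x)\ge3/4$ for some $x$ supported on $\{j_1,\dots,j_N\}$. No window contains two of these indices, so with $e_j$ the coordinate vectors,

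$$T(x)-T(0)=\sum_{i=1}^N\{T(x_{j_i}e_{j_i})-T(0)\}.$$

One of the terms is at least $1/(2N)$. The zero path and any deterministic step function with one jump belong to $\mathcal S(C'',\varphi)$, and both have $\Theta=0$. Hence $\mathsf r_\eta(T;C'',\varphi)\ge1/(4N)$, and $C''$ has the required property. ∎

For this gauge, Theorem 3.1 says that removing a bounded number of the largest increments is optimal up to a constant for all clocks. So when the clock is unknown, global filters are better than local ones by a power of $n$.

## 5 Localization

Condition [S1] excludes no semimartingale, in the following sense.

**Proposition 5.1.** *For every semimartingale $X$ and every $\eta>0$, there are a gauge $\varphi$ and a semimartingale $X'$ satisfying [S1]$_\varphi$, with the same continuous martingale part as $X$, such that $P[X'=X\text{ on }[0,1]]\ge1-\eta$.*

*Proof.* For $v\le1$,

$$v\operatorname{Var}(B^v)\le v\operatorname{Var}(B^1)+\int v|x|1_{\{v<|x|\le1\}}\,d\nu,$$

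and the integrand is at most $x^2\wedge1$. So, almost surely, $A$ is bounded on $(0,1]$ and $A(0+)=0$, by dominated convergence. Similarly $A(v)/v^2$ is bounded on $[1,\infty)$.

By Egorov's theorem, on an event of probability at least $1-\eta$ we have $A\le b$ for a deterministic nondecreasing function $b$ with $b(0+)=0$ and $\sup_{v\ge1}b(v)/v^2<\infty$. The function

$$\varphi(v)=v^2+\sup_{z\ge1}b(zv)/z^2$$

is a gauge that dominates $b$.

Let $A_t(v)$ be the activity computed on $[0,t]$. It is predictable and nondecreasing in $t$. Let $\Gamma$ be the predictable set on which $A_t(v)\le\varphi(v)$ for all rational $v>0$, and put

$$X'=X_0+M+\int1_\Gamma\,dJ.$$

The activity of $X'$ is $\int1_\Gamma\,dA_t(v)$. It is at most $\varphi(v)$ for rational $v$, and hence for all $v$ by right-continuity in $v$. Finally $X'=X$ on the event $\{A\le b\}$. ∎

Suppose now that the mesh tends to $0$. For each $u>0$ we have $\Psi_n(u)=0$ eventually, since $M$ is continuous. Also $\mathbb M_n\to^p\Theta$. Under [S1]$_\varphi$ alone, Theorem 2.7 therefore gives

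$$\limsup_{n\to\infty}P[|\widehat\Theta_n-\Theta|>\delta]\le K/\lambda\qquad\text{for every }\delta>0.\tag{5.1}$$

The next section shows that the knowledge of $\varphi$ cannot be dispensed with in (5.1), and that no estimator makes the right side $0$.

## 6 Filters without a prior bound

### 6.1 A necessary and sufficient condition for consistency

In Sections 6.1 and 6.2, $t_j=j/n$. A *modulus* is a continuous concave nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. Let $\mathcal K_\omega$ be the set of clocks with $|C_t-C_s|\le\omega(|t-s|)$. It is a complete metric space under the uniform distance.

For a clock $C$, let $P_C$ be the law of the continuous Gaussian martingale starting at $0$ with bracket $t+C_t$. Its estimand is $\Theta=1+C_1$.

Let $\mathcal D$ be the countable set of clocks that interpolate rational values on some uniform grid linearly. For $C\in\mathcal D$ and $k\in\mathbb N$, let $P_{C,k}$ be the law of

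$$w_t+\sum_{i\le N_t}\xi_i,\tag{6.1}$$

where $w$ is a Wiener process, $N$ is a Poisson process with mean function $kC$, the $\xi_i$ are $N(0,1/k)$, and all of them are independent. These are Itô semimartingales with finitely many jumps, and $\Theta=1$.

**Theorem 6.1.** *Let $p\in(0,1]$, and let $E_n$ be an event determined by the $n$-th sample. Suppose that $\liminf_nP_{C,k}[E_n]\ge p$ for all $C\in\mathcal D$ and $k\in\mathbb N$. Then there is a positive sequence $\delta_n\to0$ such that, for every modulus $\omega$ with $\limsup_n\omega(1/n)/\delta_n=\infty$, the set*

$$\big\{C\in\mathcal K_\omega:\ \limsup_nP_C[E_n]\ge p\big\}$$

*is a dense $G_\delta$ subset of $\mathcal K_\omega$.*

Such moduli exist for every $\delta_n\to0$, with $\omega(1)$ as large as desired. We record three consequences.

**(a)** Suppose that $T_n$ is consistent in Merton's model with unit volatility, unit jump intensity and centered Gaussian jumps of any variance. Each $P_{C,k}$ is absolutely continuous with respect to such a model. Since these laws are countably many, the hypothesis holds with $p=1$ and $E_n=\{|T_n-1|\le\varepsilon_n\}$, for some $\varepsilon_n\to0$.

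Hence there is a continuous Gaussian martingale with $\Theta>2$ for which $T_n\to^p1$ along a subsequence. This martingale and the Merton models all satisfy [S1]$_\varphi$ for every gauge, so the right side of (5.1) cannot be made $0$.

**(b)** Let $\eta<1/2$ and $\rho>0$. No estimator satisfies $\limsup_nP[|T_n-\Theta|>\rho]\le\eta$ for every semimartingale. To see this, take $E_n=\{|T_n-1|\le\rho\}$, $p=1-\eta$ and $C_1>2\rho$.

**(c)** Consider a test for jumps whose power tends to $1$ against the Merton models. For some continuous Gaussian martingale, its probability of rejection tends to $1$ along a subsequence.

Let $\mathfrak W$ be a nonempty family of moduli. Let $\mathcal S(\mathfrak W)$ be the class of semimartingales for which there are $\omega\in\mathfrak W$ and a finite random variable $\Lambda$ with

$$|\langle M\rangle_t-\langle M\rangle_s|\le\Lambda\,\omega(|t-s|)\qquad(s,t\in[0,1]).$$

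The jumps and the drift are unrestricted.

**Theorem 6.2.** *The following are equivalent.*

(i) *Some sequence of estimators is consistent for $\Theta$ at every $X\in\mathcal S(\mathfrak W)$.*

(ii) *There is a positive sequence $\delta_n\to0$ such that $\omega(1/n)=O(\delta_n)$ for every $\omega\in\mathfrak W$.*

(iii) *There are deterministic integers $k_n$ such that $\mathbb T_n(k_n)\to^p\Theta$ for every $X\in\mathcal S(\mathfrak W)$.*

Condition (ii) holds for every countable family and for the family of all Hölder moduli. It fails for the family of all moduli.

### 6.2 Proofs of Theorems 6.1 and 6.2

We first note that linear interpolation preserves a modulus. Let $f$ be defined on $\{j/l:0\le j\le l\}$ with $|f(t)-f(s)|\le\omega(|t-s|)$. Its linear interpolation is

$$\bar f(t)=E\big[f(\lfloor lt+U\rfloor/l)\big],$$

with $U$ uniform on $(0,1)$. By Jensen's inequality, $\bar f$ satisfies the same bound on $[0,1]$.

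*Proof of Theorem 6.1.* By a diagonal argument, there are integers $k_n\to\infty$ such that

$$\liminf_nP_{C,k_n}[E_n]\ge p\qquad\text{for every }C\in\mathcal D.\tag{6.2}$$

Put $\delta_n=k_n^{-1/2}$, and let $\omega$ be as in the statement. Under $P_C$, the increments are independent centered normal variables with variances $1/n+\Delta_jC>0$. So $C\mapsto P_C[E_n]$ is continuous, and

$$\mathcal G_m=\bigcup_{n\ge m}\{C\in\mathcal K_\omega:P_C[E_n]>p-1/m\}$$

is open. The set in the theorem is $\bigcap_m\mathcal G_m$. By Baire's theorem, it suffices to show that each $\mathcal G_m$ is dense.

The clocks that belong to $\mathcal D\cap\mathcal K_{(1-\gamma)\omega}$ for some $\gamma\in(0,1)$ are dense in $\mathcal K_\omega$. Indeed, interpolate a given clock on a fine grid, multiply it by a constant slightly less than $1$, and move its grid values slightly to rationals. Fix such $C$ and $\gamma$.

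Let $N$ be as in (6.1) with $k=k_n$. By Doob's inequality, the event

$$F_n=\Big\{\sup_t|N_t/k_n-C_t|\le\tfrac12\gamma\,\omega(1/n)\Big\}$$

has probability at least $1-4C_1\delta_n^2/(\gamma\,\omega(1/n))^2$. This tends to $1$ along a subsequence.

Let $C^{(n)}$ be the linear interpolation of $N/k_n$ on the $n$-th grid. On $F_n$, distinct grid points $s,t$ satisfy

$$|C^{(n)}_t-C^{(n)}_s|\le(1-\gamma)\omega(|t-s|)+\gamma\,\omega(1/n)\le\omega(|t-s|).$$

Hence $C^{(n)}\in\mathcal K_\omega$ and $\sup_t|C^{(n)}_t-C_t|\le2\omega(1/n)$ on $F_n$.

Given $N$, the $n$-th sample of (6.1) has exactly the same law as under $P_{C^{(n)}}$. Thus

$$P_{C,k_n}[E_n]=E\big[P_{C^{(n)}}[E_n]\big].$$

By (6.2), for all large $n$ in the subsequence, some realization in $F_n$ satisfies $P_{C^{(n)}}[E_n]>p-1/m$. These realizations are elements of $\mathcal G_m$ that converge to $C$. ∎

*Proof of Theorem 6.2.* Clearly (iii) implies (i).

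Suppose (i). Every modulus satisfies $\omega(h)\ge\omega(1)h$. So $\mathcal S(\mathfrak W)$ contains the processes (6.1), and also those with law $P_C$ for $C\in\mathcal K_\omega$ and $\omega\in\mathfrak W$. Apply Theorem 6.1 with $p=1$ and $E_n$ as in (a), and take the resulting $\delta_n$. If some $\omega\in\mathfrak W$ violated (ii), there would be $C\in\mathcal K_\omega$ with $C_1>0$ such that $T_n\to^p1$ along a subsequence under $P_C$. This contradicts (i).

Suppose (ii). Choose $k_n\to\infty$ with $k_n\delta_n^{1/2}\to0$, and let $X\in\mathcal S(\mathfrak W)$.

For fixed $k$, the $k$ largest squared increments converge to the $k$ largest squared jumps, and $\sum_jx_j^2\to^p[X]_1$. So $\mathbb T_n(k)$ converges in probability to $\Theta$ plus the sum of the remaining squared jumps. Letting $k\to\infty$ gives $(\mathbb T_n(k_n)-\Theta)_+\to^p0$.

For the other direction, put $u_n=\delta_n^{1/4}$. By Proposition 5.1 we may assume [S1]$_\varphi$ for some gauge. Then (2.2) and Lemma 2.4 give

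$$\mathbb T_n(k_n)\ge\mathbb M_n-7\Psi_n(u_n)-Z_{u_n}-16k_nu_n^2.$$

The last two terms tend to $0$ in probability.

To treat $\Psi_n(u_n)$, stop $M$ when $\langle M\rangle$ reaches $b$ or when its increase within the current sampling interval reaches $b\delta_n$. By (ii), the probability of stopping is small for large $b$, uniformly in $n$. For the stopped martingale, the Burkholder–Davis–Gundy inequality gives $E\sum_j(m_j^*)^4\le Kb^2\delta_n$. Hence

$$\Psi_n(u_n)\le u_n^{-2}\sum_j(m_j^*)^4=O_p(\delta_n^{1/2}).$$

Since $\mathbb M_n\to^p\Theta$, this proves (iii). ∎

### 6.3 A universal filter from highs and lows

The obstruction in Theorem 6.1 is that a short continuous burst and a jump produce the same increment. Their extreme values differ. Suppose that we also observe

$$\overline X_j=\sup_{t\in[t_{j-1},t_j]}X_t,\qquad\underline X_j=\inf_{t\in[t_{j-1},t_j]}X_t,$$

and define

$$\widetilde\Theta_n=\sum_{j=1}^n\Big\{(\overline X_j-X_{t_j})^2+(X_{t_j}-\underline X_j)^2-(\Delta_jX)^2\Big\}.\tag{6.3}$$

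**Theorem 6.3.** *For every semimartingale $X$ and every sequence of grids with mesh tending to $0$, we have $\widetilde\Theta_n\to^p\Theta$.*

*Proof.* On $[t_{j-1},t_j]$, put

$$D_t=\sup_{s\in[t_{j-1},t]}X_s-X_t,\qquad U_t=X_t-\inf_{s\in[t_{j-1},t]}X_s,\qquad F_t=X_t-X_{t_{j-1}}.$$

The continuous part of the running supremum does not charge $\{D_->0\}$, and $D_t=(D_{t-}-\Delta X_t)_+$. Itô's formula therefore gives

$$D_{t_j}^2=\Delta_j\langle M\rangle-2\int_{t_{j-1}}^{t_j}D_{t-}\,dX_t+\sum_{t_{j-1}<t\le t_j}\big\{(\Delta X_t)^2-(\Delta X_t-D_{t-})_+^2\big\}.$$

Add the same identity for $-X$, subtract the usual formula for $F_{t_j}^2$, and sum over $j$. We obtain

$$\begin{aligned}\widetilde\Theta_n-\Theta={}&2\int_0^1(U_{t-}-D_{t-}-F_{t-})\,dX_t\\&+\sum_{t\le1}\big\{(\Delta X_t)^2-(\Delta X_t-D_{t-})_+^2-(-\Delta X_t-U_{t-})_+^2\big\}.\end{aligned}$$

For $t\in(t_{j-1},t_j]$, each of $D_{t-}$, $U_{t-}$ and $|F_{t-}|$ is at most the oscillation of $X$ on $[t_{j-1},t)$. This oscillation tends to $0$ for every $t>0$, because $X$ has left limits. It is dominated by the locally bounded predictable process $2\sup_{s<t}|X_s-X_0|$. The integral therefore tends to $0$ in probability, by the dominated convergence theorem for stochastic integrals ([17, Theorem I.4.31]).

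Each term of the sum lies in $[0,(\Delta X_t)^2]$ and tends to $0$. Since $\sum_t(\Delta X_t)^2<\infty$, the sum tends to $0$ a.s. ∎

**Remark 6.4.** For continuous martingales, the identity for $D^2$ belongs to the family of Azéma and Yor [3]. Its use for measuring variance was advocated by B. Dupire in lectures on tradable volatility estimates. Jump-robust estimators based on highs and lows are known for Itô semimartingales; see for example [21]. The average of the summand in (6.3) and its time reversal is the estimator of Rogers and Satchell [27]. What matters in (6.3) is that it cancels an isolated jump while keeping an exact martingale identity under an arbitrary clock.

## 7 Examples

### 7.1 Clocks with equal active intervals

Suppose that $N$ of the $c_j$ equal $1/N$ and the others vanish. For the Cantor function on a triadic grid, $N=n^{\log2/\log3}$. Then $\|c\|=N^{-1/2}$ and $\psi(v)=e^{-Nv^2/2}$.

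For $\varphi(v)=kv^2$ with $1\le k\le N$,

$$R_n\asymp N^{-1/2}+\frac kN\log\frac{eN}k.$$

For $\varphi(v)=v^{2-r}+v^2$ with fixed $r\in(0,2)$,

$$R_n\asymp N^{-1/2}+\Big(\frac{\log N}N\Big)^{1-r/2}.$$

The filter $\widehat\Theta_n$ attains these rates without knowing $N$. As in the Itô case, the jumps are negligible for $r<1$.

### 7.2 Multifractal clocks

Let $C$ be the distribution function of the binomial measure with weights $p$ and $1-p$, where $0<p<1/2$. Take the uniform grid with $n=2^l$. Then

$$\sum_jc_j^q=n^{-\tau(q)},\qquad\tau(q)=-\log_2\{p^q+(1-p)^q\}.$$

If $j$ is drawn with probabilities $c_j$, then $\log c_j$ is a sum of $l$ independent identically distributed variables. Cramér's theorem gives, for $a>\tau'(\infty)$,

$$\psi(n^{-a/2})=n^{-I(a)+o(1)},\qquad I(a)=\sup_{q\ge1}\{\tau(q)-a(q-1)\}.$$

Let $\varphi(v)=v^{2-r}+v^2$. Solving $I(a)=a(1-r/2)$, we obtain

$$R_n=n^{-\min\{\tau(2)/2,\ e(r)\}+o(1)},\qquad e(r)=\sup_{q\ge1}\frac{(2-r)\,\tau(q)}{2q-r}.$$

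The two exponents coincide at

$$r_*=\sup_{q>2}\frac{4\tau(q)-2q\tau(2)}{2\tau(q)-\tau(2)}\in(0,1).$$

For $r<r_*$, Corollary 3.2 applies with $\lambda_n=\log n$. For $r>r_*$, every estimator loses a power of $n$ relative to the model without jumps. For example, $r_*\approx0.55$ when $p=0.3$. Under a multifractal clock, therefore, even jumps of finite variation can determine the minimax rate.

### 7.3 Random clocks

Theorem 2.7 also covers random clocks with arbitrary leverage. Suppose that [S1]$_\varphi$ holds with $\varphi(v)=v^{2-r}+v^2$, and that

$$E\sum_j(\Delta_j\langle M\rangle)^q=O(n^{-\tau})$$

for some $q>1$ and $\tau>0$. By the Burkholder–Davis–Gundy inequality, $E[\Psi_n(u)]=O(u^{2-2q}n^{-\tau})$. Take $u=n^{-\tau/(2q-r)}$. Then, with probability at least $1-K/\lambda$,

$$|\widehat\Theta_n-\mathbb M_n|=O\big(\lambda\,n^{-\tau(2-r)/(2q-r)}\big).$$

The filter uses neither $q$ nor $\tau$.

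## 8 Further topics and future work

The constants in Theorem 3.1 are far from sharp, and we have not studied the choice of $\lambda$ numerically. Exact constants would require a finer measure of activity than $A(v)$.

Our lower bound places jumps where the clock is active. If their intensity is bounded in calendar time while the clock is singular, smaller risks may be attainable. The locations of the increments may then matter as well as their ranks.

Theorem 6.3 gives convergence for each process and claims no uniformity. The analogue of Theorem 3.1 for high and low data remains open, as does its analogue under microstructure noise.
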